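\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qb}{\overline{\Q}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lt}{lt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

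\begin{document}
\title{Computing the Full Invariant Ideal of Triangular Polynomial Loops with Symbolic Initial Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariants of bounded degree of a polynomial loop can be computed, but such a computation does not reveal whether a higher degree would give anything new. Methods that find the invariants of all degrees usually need closed forms, which an assignment as simple as $x:=x^2+1$ already lacks. In this work, we study triangular loops, where each variable is updated by an arbitrary polynomial in itself and the preceding variables. The number of variables and the degrees are unrestricted.

We prove that, for symbolic initial values, the full invariant ideal of every single-path triangular loop with inequation guards is computable. The same holds for branching loops whose branches are triangular for a common order, provided that every assignment involves the variable it updates. Without this proviso, the branching problem is undecidable. For unguarded single-path loops, the variables that occur at most linearly in their own assignment may also have numerical initial values, provided that no leading coefficient vanishes during the run. The proofs extend Karr's summation algorithm to nonlinear, non-invertible recurrences.
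\end{abstract}

\section{Introduction}

A polynomial invariant of a loop is a polynomial that vanishes at every reachable state. These polynomials form an ideal, and a basis of it records everything that polynomial equations can say about the loop. We follow the notation of Bayarmagnai, Mohammadi and Pr\'ebet \cite{BMP}. Given variables $\xb=(x_1,\dots,x_n)$, a polynomial $h$ and a polynomial map $F=(f_1,\dots,f_n)$, we write $\mL(\ab,h,F)$ for the loop
\[
\boxed{\ \xb:=\ab;\quad \textbf{while } h(\xb)\neq0 \textbf{ do } \xb:=F(\xb)\ }
\]
In the branching loop $\mL(\ab,h,(F_1,\dots,F_m))$, each iteration applies any one of the maps $F_l$. The choice $h=1$ means that there is no guard.

The coefficients of the loop lie in $\Qb$. The initial values may involve parameters, so we take $\ab\in k^n$, where $k$ is the algebraic closure of a finitely generated extension of $\Q$. The loop is executed over $k$.

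\begin{definition}
The \emph{invariant ideal} $I_\mL\subset k[\xb]$ consists of the polynomials vanishing at all reachable states of $\mL$. The initial values are \emph{symbolic} if $a_1,\dots,a_n$ are algebraically independent over $\Q$.
\end{definition}

For symbolic initial values, $I_\mL\cap\Q[\ab,\xb]$ consists of the relations between the initial and the current state that hold for every complex input. Indeed, a path that can be executed over $k$ can be executed on a dense set of inputs, and any other path on none. This ideal contains the invariants $f(\xb)-f(\ab)$ of \cite[Section 5]{BMP}, and also those of every other form.

The algorithms of \cite{BMP} find the invariants in a prescribed finite-dimensional space. Our aim is the whole ideal, for the following loops.

\begin{definition}
The map $F$ is \emph{triangular} if each $f_i$ involves only $x_1,\dots,x_i$. We write $q_i$ for the degree of $f_i$ in $x_i$, with $q_i=0$ if $x_i$ does not occur, and $\ell_i(x_1,\dots,x_{i-1})$ for the coefficient of $x_i^{q_i}$. The variable $x_i$ is \emph{nonlinear} if $q_i\ge2$.
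\end{definition}

Single-path solvable loops become triangular after a linear change of variables over $\Qb$, with $q_i\le1$ and with $\ell_i$ constant whenever $q_i=1$. Triangular loops also express nested sums and products, polynomial iterations, and any cascade in which such recurrences drive one another.

\begin{example}\label{ex:cheb}
Let $F=(x_1^2-2,\ x_1x_2,\ x_1x_3+1)$ and $\ab=(b,1,0)$, where $b$ is a parameter. The polynomials
\[
(b^2-4)x_2^2-x_1^2+4\qquad\text{and}\qquad 2x_3+x_1-bx_2
\]
vanish at $\ab$, and $F$ multiplies them by $x_1^2$ and $x_1$. They generate $I_\mL$, as they define an irreducible conic and the run is infinite. The first relation produces a double cover of the $x_1$-line. Any further variable has to be analysed over this cover.
\end{example}

\noindent\textbf{Related works.}
Invariants of bounded degree are computable for all polynomial loops \cite{MOS,BMP}; see \cite{Kau} for testing a given relation between nested recurrences. The full ideal is computable for solvable loops \cite{RCK}, for loops with hypergeometric closed forms \cite{HJK}, and for affine programs \cite{HOPW}. It is not computable for general branching polynomial programs \cite{HOPW}. For single-path polynomial loops, the question was left open in \cite{MMK}. The method of \cite{Amr} finds some invariants of unsolvable loops, by looking for polynomials in the variables that have a closed form.

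The closest earlier work is Karr's algorithm \cite{Karr} and its extension by Schneider \cite{Sch}, which describe the relations between nested sums and products. There, every recurrence has degree one in its own variable and the shift is invertible. Section~\ref{sec:alg} follows Karr's scheme, and its arguments for steps of degree one are adaptations of his and of Abramov's denominator bound \cite{Abr}. Denominator bounds for the single substitution $x\mapsto x^q$ appear in \cite{CDDM}. In algebraic dynamics, invariant varieties were classified for maps acting on each coordinate separately \cite{MS}, and dense orbits of skew-linear maps were studied in \cite{GX}.

\medskip
\noindent\textbf{Our contributions.}
In Section~\ref{sec:towers}, we introduce towers of difference fields in which nonlinear and linear steps alternate freely. We show that finite covers can be absorbed into such towers (Proposition~\ref{prop:cover}), and we solve first-order equations in them (Theorem~\ref{thm:solve}). In Section~\ref{sec:ideal}, we deduce the following results.
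\begin{itemize}
\item For symbolic initial values, $I_\mL$ is computable for every single-path triangular loop over $\Q$ (Theorem~\ref{thm:symbolic}).
\item For symbolic initial values, $I_\mL$ and the field of all conserved rational functions are computable for branching loops over $\Q$ whose branches are triangular with all $q_i\ge1$ (Theorem~\ref{thm:branch}). For these loops, this answers the question in \cite{BMP} of going beyond the form $f(\xb)-f(\ab)$. The condition $q_i\ge1$ cannot be dropped (Proposition~\ref{prop:reset}).
\item For unguarded single-path triangular loops whose leading coefficients never vanish during the run, only the nonlinear variables need symbolic initial values. We also treat a class of positive integer loops with no parameters at all (Theorem~\ref{thm:given}).
\end{itemize}
These are computability results, and we prove no complexity bound. We do not settle the problem for arbitrary single-path loops.

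\section{Towers of difference fields}\label{sec:towers}

In this section, we develop the algebra needed to add one variable to a loop. By $\sigma$ we always mean a field endomorphism that fixes $k$. It need not be surjective.

We use freely the standard algorithms for finitely generated fields of characteristic zero and their algebraic closures: factorization, minimal polynomials, extension of embeddings, relative algebraic closures and elimination (see \cite[Chapter 19]{FJ} and \cite{Bin}). We also use that the lattice of multiplicative relations among finitely many elements of $k^*$ is computable \cite{DJK}.

\subsection{Properties of towers}

\begin{definition}
A \emph{weak tower} is a pair $(L,\sigma)$ whose fixed field is $k$, with a chain of $\sigma$-stable subfields $k=L_0\subset\dots\subset L_s=L$ in which each step is either finite, or of the form
\[
E\subset E(y),\qquad y\text{ transcendental over }E,\qquad \sigma y=\varphi(y)\in E[y].
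\]
It is a \emph{tower} if all steps have the second form.
\end{definition}

As $\sigma$ preserves transcendence degrees over $k$, the \emph{degree} $q=\deg\varphi$ of such a step is at least $1$. For the same reason, any extension of $\sigma$ to the algebraic closure $\overline L$ restricts to an automorphism of each $\overline{L_j}$. We fix one extension.

\begin{lemma}\label{lem:periodic}
In a weak tower, every $u\in\overline L$ with $\sigma^Nu=u$ for some $N\ge1$ lies in $k$.
\end{lemma}
\begin{proof}
If $u\in L$, the symmetric functions of $u,\sigma u,\dots,\sigma^{N-1}u$ lie in $k$, so $u\in k$. In general, applying $\sigma^N$ to the coefficients of the minimal polynomial of $u$ over $L$ gives a monic polynomial of the same degree with root $u$. These coefficients are thus fixed by $\sigma^N$, and lie in $k$.
\end{proof}

Hence the fixed field stays equal to $k$ when we replace $\sigma$ by a power, or $L$ by a finite extension to which $\sigma$ extends.

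We call $\alpha\in E^*$ \emph{torsion in} $E$ if $\alpha^m=\sigma g/g$ for some $m\ge1$ and $g\in E^*$. The next lemma is classical for invertible $\sigma$.

\begin{lemma}\label{lem:affine}
Let $\sigma$ be an endomorphism of a field $E\supset k$. Extend it to $E[y]$ by $\sigma y=\alpha y+\beta$, where $\alpha\in E^*$ and $\beta\in E$.
\begin{itemize}
\item[$(a)$] If a monic $P\in E[y]$ of degree $d\ge1$ divides $\sigma P$, then there is $u\in E$ with $\sigma u=\alpha u+\beta$, such that $P=(y-u)^d$ or $\alpha$ is torsion in $E$.
\item[$(b)$] Let $E'$ be an algebraic extension of $E$ to which $\sigma$ extends. If $\sigma u=\alpha u+\beta$ has a solution in $E'$, it has one in $E$. If $\alpha$ is torsion in $E'$, it is torsion in $E$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ We have $\sigma P=\alpha^dP$. Write $P=y^d-du\,y^{d-1}+\cdots$. The coefficients of $y^{d-1}$ give $\sigma u=\alpha u+\beta$, so $\sigma(y-u)=\alpha(y-u)$. If $P=\sum p_j(y-u)^j$, then $\sigma p_j=\alpha^{d-j}p_j$, and the alternative follows.

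$(b)$ Let $P$ be the minimal polynomial of a solution $u\in E'$. Then $(\sigma P)(u)=\sigma(P(u))=0$, so $(a)$ applies. If $\sigma g=\alpha^mg$ with $0\ne g\in E'$, the same argument for $\sigma y=\alpha^my$ shows that the constant term $p_0\ne0$ of the minimal polynomial of $g$ satisfies $\sigma p_0=\alpha^{md}p_0$.
\end{proof}

Consider a step $E\subset E(y)$ of a weak tower, and put $\Omega=\overline E$. The motion of zeros and poles is described by the map
\[
T:\Omega\to\Omega,\qquad Tz=\sigma^{-1}(\varphi(z)).
\]
Indeed, $\sigma(y-Tz)=\varphi(y)-\varphi(z)$. If $e(z)$ is the multiplicity of $z$ as a root of this polynomial, then
\begin{equation}\label{eq:ord}
\ord_z(\sigma g)=e(z)\,\ord_{Tz}(g)\qquad\text{for } g\in\Omega(y)^*.
\end{equation}

\begin{lemma}\label{lem:types}
Let $\varphi=\alpha y+\beta$ have degree one. Then $T$ is bijective and has at most one periodic point. After translating $y$ by an element of $E$, one of the following holds:
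\begin{itemize}
\item[$(\Sigma)$] $\sigma u=\alpha u+\beta$ has no solution in $E$, and $T$ has no periodic point;
\item[$(\Pi)$] $\beta=0$, the periodic point is $0$, and $\alpha$ is not torsion in $E$.
\end{itemize}
\end{lemma}
\begin{proof}
Bijectivity is clear. If $T^N$ fixes $z\ne z'$, then $\sigma^N$ fixes $(y-z)/(y-z')$, contrary to Lemma~\ref{lem:periodic}. A periodic point is therefore unique and fixed. The fixed points are the solutions of $\sigma u=\alpha u+\beta$, so this point lies in $E$ by Lemma~\ref{lem:affine}$(b)$, and we move it to $0$. If then $\alpha^m=\sigma g/g$, the element $y^m/g\notin k$ would be fixed by $\sigma$.
\end{proof}

Algebraic relations between program variables create finite steps, as in Example~\ref{ex:cheb}. We now show that these steps can be removed.

\begin{proposition}\label{prop:cover}
Let $(L,\sigma)$ be a weak tower. There are $M\ge1$, a finite extension $K$ of $L$, and an extension of $\sigma^M$ to $K$ that makes $K$ a tower.
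\end{proposition}
\begin{proof}
We use induction on the transcendence degree of $L$ over $k$. If it is zero, then $L=k$. Otherwise, let $E\subset E(y)$ be the last transcendental step, of degree $q$, and let $\Omega=\overline E$. The compositum $R=L\Omega$ is a function field in one variable over $\Omega$, of genus $\gamma$ say. So is its subfield $\sigma R$, with the same genus. From $[\sigma R:\Omega(\sigma y)]=[R:\Omega(y)]$ we get $[R:\sigma R]=q$.

Let $S$ be the nonempty set of poles of $y$ in $R$. It is also the set of poles of $\sigma y=\varphi(y)$ in $R$, while $\sigma y$ has $|S|$ poles in $\sigma R$. So every place in $S$ is totally ramified over $\sigma R$, and $\sigma$ induces a permutation of $S$.

We claim that $\gamma=0$. If $q\ge2$, the Riemann--Hurwitz formula gives
\[
2\gamma-2\ \ge\ q(2\gamma-2)+(q-1)|S|,
\]
which forces $\gamma=0$. If $q=1$, then $\sigma$ is an automorphism of both $R$ and $\Omega(y)$. The finite branch points of $R/\Omega(y)$ are then permuted by $T$, so there is at most one by Lemma~\ref{lem:types}. A cover of the projective line with at most two branch points has genus zero.

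Replace $\sigma$ by a power that fixes a place $P\in S$. Let $E'\subset\Omega$ be the field of values at $P$ of the elements of $L$ that are regular at $P$. It is finite over $E$ and contains $L\cap\Omega$. It is $\sigma$-stable, since $\sigma u-\sigma c$ vanishes at $P$ whenever $u-c$ does. Now $LE'$ is a function field of genus zero over $E'$, on which $P$ is a rational point. Hence $LE'=E'(y')$, where the only pole of $y'$ is $P$. By total ramification, the only pole of $\sigma y'$ is $P$ as well, so $\sigma y'\in E'[y']$.

The field $E'$ is a weak tower of smaller transcendence degree. By induction, it has a finite extension $K'$ that is a tower for a power of $\sigma$. We take $K=K'(y')$.
\end{proof}

\subsection{Algorithms in towers}\label{sec:alg}

In this subsection, $K=E(y)$ is an explicitly given tower whose last step has degree $q$, and $\Omega,T$ are as above. We first bound the time needed to pass from one function to another.

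\begin{lemma}\label{lem:orbit}
Given $u,v\in\overline K$ with $u\notin k$, one can compute $J$ such that $\sigma^ju=v$ with $j\ge0$ implies $j\le J$. If $q=1$, one can likewise bound the $j\ge0$ with $T^jz=z'$, for given non-periodic $z,z'\in\Omega$.
\end{lemma}
\begin{proof}
We use induction on the number of steps. Since $\sigma\Omega=\Omega$, we may assume that $u,v\notin\Omega$.

Let $q\ge2$. The positive number $H(u)=[R:\Omega(u)]/[R:\Omega(y)]$ is independent of the finite extension $R$ of $\Omega(y,u)$ used to define it. Since $[\Omega(y):\Omega(\sigma y)]=q$, we have $H(\sigma u)=qH(u)$. Thus $q^j=H(v)/H(u)$.

Let $q=1$. Then $\sigma$ is an automorphism of $\Omega(y)$, and $\sigma^j$ carries the minimal polynomial of $u$ over this field to that of $v$. Passing to a coefficient outside $\Omega$, we may assume that $u,v\in\Omega(y)\setminus\Omega$.

Suppose first that $\sigma u=\rho u+\eta$ with $\rho,\eta\in\Omega$. Then $\sigma v=(\sigma^j\rho)v+\sigma^j\eta$, so $\sigma^j\rho$ and $\sigma^j\eta$ can be read off from $v$. If $\rho$ or $\eta$ is not in $k$, induction bounds $j$. If both are in $k$, then
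\[
v=\rho^ju+\eta(1+\rho+\dots+\rho^{j-1}).
\]
As $u$ is not periodic, either $\rho=1$ and $\eta\neq0$, or $\rho\in k^*$ is not a root of unity. In both cases at most one $j$ satisfies the equation, and it is computable.

This case covers every polynomial of degree one. For non-periodic $z$, put $\lambda_z=(y-z)/(Tz-z)$. Since $\sigma(y-Tz)=\alpha(y-z)$ and $\sigma(T^2z-Tz)=\alpha(Tz-z)$, we have $\sigma\lambda_{Tz}=\lambda_z$. So $T^jz=z'$ implies $\sigma^j\lambda_{z'}=\lambda_z$, which proves the second assertion.

Finally, let $u$ be arbitrary. If it has a non-periodic zero or pole $z'\in\Omega$, then \eqref{eq:ord} gives $z'=T^jz$ for a zero or pole $z$ of $v$, and the second assertion bounds $j$. Otherwise $u=c(y-z_0)^m$ with $c\in\Omega$ and $Tz_0=z_0$. Then $\sigma u/u\in\Omega$, and the first case applies.
\end{proof}

The next lemma locates all zeros and poles that an unknown function can have.

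\begin{lemma}\label{lem:support}
If $q=1$, assume that $y$ is normalized as in Lemma~\ref{lem:types}. Given a finite set $Z\subset\Omega$, one can compute a finite set $Z^*\subset\Omega$ that contains every finite $S\subset\Omega$ satisfying
\begin{equation}\label{eq:support}
z\in S\iff Tz\in S\qquad\text{for all } z\notin Z.
\end{equation}
\end{lemma}
\begin{proof}
Let $q=1$, and let $z\in S$ be non-periodic. Let $i_1\le0\le i_2$ be the least and greatest integers $i$ with $T^iz\in S$. Then $T^{i_1-1}z$ and $T^{i_2}z$ lie in $Z$. Lemma~\ref{lem:orbit} gives a bound $J\ge i_2-i_1+1$ that depends only on $Z$. We take $Z^*=\{0\}\cup TZ\cup\dots\cup T^JZ$.

Let $q\ge2$. Since $\varphi'$ has degree $q-1$, we have $|T^{-1}S|\ge q|S|-(q-1)$. Also $T^{-1}S\subset S\cup Z$, so $|S|\le J:=|Z|+1$. Let $Z'$ consist of $Z$ and the roots of $\varphi'$, and take $Z^*=TZ'\cup\dots\cup T^JZ'$. If $z\in S\setminus Z^*$, induction on $i\le J$ shows that $T^{-i}(z)$ consists of $q^i$ distinct points of $S$. This is impossible, since $q^J>J$.
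\end{proof}

\begin{theorem}\label{thm:solve}
In any explicitly given tower $K$, the following problems are algorithmically solvable.
\begin{itemize}
\item[$(M)$] Given $A_1,\dots,A_r\in K^*$, compute the lattice of all $\nu\in\Z^r$ such that $\prod A_j^{\nu_j}=\sigma g/g$ for some $g\in K^*$.
\item[$(S)$] Given $A_0,A_1\in K$, not both zero, and $B_1,\dots,B_r\in K$, compute a $k$-basis of the space of all $(g,c)\in K\times k^r$ with $A_1\sigma g+A_0g=\sum c_jB_j$.
\end{itemize}
\end{theorem}
\begin{proof}
For $K=k$, problem $(M)$ asks for multiplicative relations, and $(S)$ is linear algebra. Let $K=E(y)$, and assume both problems solved in $E$. If $q=1$, we use $(S)$ in $E$ to find the type of the step and to normalize $y$.

\smallskip\noindent\emph{Problem $(M)$.}
Let $Z$ contain the zeros and poles of the $A_j$ in $\Omega$. By \eqref{eq:ord}, the set of zeros and poles of $g$ satisfies \eqref{eq:support}, whatever $\nu$ is. So $g=g_0\prod P_l^{m_l}$, where $g_0\in E^*$ and the $P_l$ are the minimal polynomials over $E$ of the points of $Z^*$. The equation becomes
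\[
\prod A_j^{\nu_j}\prod(P_l/\sigma P_l)^{m_l}=\sigma g_0/g_0 .
\]
By factoring, we find the lattice of all $(\nu,m)$ for which the left side lies in $E$. We apply $(M)$ in $E$ to its values on a basis of this lattice, and project the result to the coordinates $\nu$.

\smallskip\noindent\emph{Problem $(S)$.}
The case $A_1=0$ is trivial, so we write the equation as $\sigma g=Ag+B$, with $B$ in the $k$-span of given functions $B_j$. Let $Z\subset\Omega$ contain the zeros and poles of the nonzero functions among $A,B_1,\dots,B_r$. Let $b$ bound the absolute values of their orders at all points, including $\infty$.

\emph{Step 1: finite poles.} Let $p(z)\ge0$ be the order of the pole of $g$ at $z$. If $A=0$, then by \eqref{eq:ord} the poles lie in $TZ$ and have order at most $b$. If $A\ne0$, the difference $e(z)p(Tz)-p(z)$ vanishes for $z\notin Z$, and has absolute value at most $2b$ for $z\in Z$. So the poles lie in $Z^*$. For $q\ge2$, summing over all $z$ gives $(q-1)\sum p(z)\le2b|Z|$. For $q=1$, summing along an orbit gives $p(z)\le2b|Z|$ for non-periodic $z$. Only the point $0$ in type $(\Pi)$ remains.

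\emph{Step 2: the pole at infinity.} Expand $g=g_0y^\delta(1+g_1y^{-1}+\cdots)$ with $g_0\in E^*$, and suppose that $\delta\ge2b+2$. Then $A\ne0$ and
\[
\sigma g/g=A\,(1+O(y^{-2})).
\]
Comparing degrees gives $(q-1)\delta\le b$, so $q=1$ and $A=\lambda(1+\mu y^{-1}+\cdots)$ with $\lambda\in E^*$. With $\sigma y=\alpha y+\beta$, the first two coefficients give
\[
\lambda\alpha^{-\delta}=\sigma g_0/g_0,\qquad \sigma g_1-\alpha g_1=\alpha\mu-\delta\beta .
\]
In type $(\Pi)$, the first equation is solvable for at most one $\delta$, because $\alpha$ is not torsion. We find this value by $(M)$ in $E$. In type $(\Sigma)$, the second equation is solvable for at most one $\delta$, since two values would yield a solution of $\sigma u=\alpha u+\beta$. We find this value by $(S)$ in $E$. So $\delta$ is bounded in all cases. In type $(\Pi)$, the same argument with $1/y$ in place of $y$ bounds $p(0)$.

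\emph{Step 3: the coefficients.} We now have $g=G/Q$, with $Q\in E[y]$ known and $G\in E[y]$ of degree at most a known $d$. Clearing denominators gives an equation
\[
\Lambda(G):=U_1\sigma G+U_0G=\textstyle\sum c_jV_j
\]
in $E[y]$, with $U_1\ne0$. Let $G_d$ be the coefficient of $y^d$ in $G$, and put $D=\max(\deg U_1+qd,\ \deg U_0+d)$. The coefficient of $y^D$ in $\Lambda(G)$ is $u_1\sigma G_d+u_0G_d$, for known $u_0,u_1\in E$ that are not both zero. So $(G_d,c)$ solves an instance of $(S)$ in $E$. Write it as a combination of basic solutions with new unknown constants $c'$. As $\Lambda$ is $k$-linear, $G-G_dy^d$ satisfies an equation of the same shape in the unknowns $c'$, with degree bound $d-1$. After $d+1$ rounds, only linear equations over $k$ remain.
\end{proof}

\section{Generating the invariant ideal}\label{sec:ideal}

In this section, we apply Theorem~\ref{thm:solve} to loops. We begin with single-path loops, and write $\ab(t)=F^t(\ab)$ for the state after $t$ iterations. A \emph{progression} is a sequence $(\ab(t_0+Nt))_{t\ge0}$ with $t_0\ge0$ and $N\ge1$.

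\subsection{Loops with given initial values}

The following facts hold for every polynomial map. They reduce the problem to computing one integer.

\begin{lemma}\label{lem:dim}
Let $d$ be the dimension of the Zariski closure of the run $(\ab(t))_{t\ge0}$.
\begin{itemize}
\item[$(a)$] The closure of every progression has dimension $d$, and some progression has irreducible closure.
\item[$(b)$] If a progression of step $N$ has irreducible closure $W$, then all its subprogressions are dense in $W$, and $F^N$ induces an endomorphism $\sigma$ of $k(W)$ with fixed field $k$.
\item[$(c)$] Given $d$, one can compute such a triple $(t_0,N,W)$, and the ideal $I_{\mL(\ab,1,F)}$.
\end{itemize}
\end{lemma}
\begin{proof}
If $W$ is the closure of a progression, then the closure of the run is
\begin{equation}\label{eq:closure}
\{\ab(t)\mid t<t_0\}\ \cup\ \bigcup_{0\le j<N}\overline{F^j(W)} .
\end{equation}

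$(a)$ By \eqref{eq:closure}, $\dim W=d$. Choose a progression with minimal closure $W$. Then $F^N(W)$ is dense in $W$, so $F^N$ permutes the irreducible components of $W$, and some power preserves each of them. A component through $\ab(t_0)$ then contains a subprogression, so it equals $W$.

$(b)$ Density follows from $(a)$. In particular $F^N$ is dominant on $W$. Let $\sigma g=g$. If $g$ is regular at $F^N(z)$, then it is regular at $z$, with the same value. Since $g$ is regular at arbitrarily late terms of the progression, it is regular and constant on all of it. So $g\in k$.

$(c)$ Enumerate triples $(t_0,N,W)$, with $W$ irreducible of dimension $d$, until $\ab(t_0)\in W$ and $F^N(W)\subset W$. By $(a)$, the search ends, and $W$ is the closure of the progression. The ideal of \eqref{eq:closure} is obtained by elimination.
\end{proof}

Now let $F$ be triangular. We consider two alternative hypotheses.
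\begin{itemize}
\item[(A)] If $q_i\ge1$, then $\ell_i(\ab(t))\ne0$ for all $t\ge0$. If $q_i\ge2$, then $a_i$ is transcendental over $\Q(a_1,\dots,a_{i-1})$.
\item[(B)] The $f_i$ are nonzero with coefficients in $\N$, and the $a_i$ are positive integers. If $q_i\ge2$, then $a_i\ge2$ and $q_i>q_j$ for all $j<i$.
\end{itemize}
Under (B), the leading coefficients are positive along the run.

Let $d_i$ be the dimension of the closure of the run of the first $i$ variables, with $d_0=0$. Fix $i$, and choose $(t_0,N,W)$ as in Lemma~\ref{lem:dim} for the first $i-1$ variables, whose values we denote by $\ab_{<i}(t)$. The subfields generated by $x_1,\dots,x_j$ make $L=k(W)$ a weak tower. By Lemma~\ref{lem:dim}$(a)$, we have $d_i=d_{i-1}+1$ if the progression $(\ab_{<i}(t),a_i(t))$, $t\in t_0+N\N$, is dense in $W\times k$. Otherwise $d_i=d_{i-1}$.

\begin{proposition}\label{prop:step}
Assume \textup{(A)} or \textup{(B)}.
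\begin{itemize}
\item[$(a)$] If $q_i=0$, then $d_i=d_{i-1}$. If $q_i\ge2$, then $d_i=d_{i-1}+1$.
\item[$(b)$] Let $q_i=1$, and write the $i$th coordinate of $F^N$ on $W\times k$ as $\alpha x_i+\beta$. Every solution $u\in L$ of $\sigma u=\alpha u+\beta$ is regular along the progression. We have $d_i=d_{i-1}$ if and only if there is a solution $u$ such that $u(\ab_{<i}(t_0))=a_i(t_0)$ or $\alpha$ is torsion in $L$.
\end{itemize}
\end{proposition}
\begin{proof}
$(a)$ If $q_i=0$, the first $i$ coordinates at time $t+1$ are polynomials in $\ab_{<i}(t)$, so the dimension does not increase.

Let $q_i\ge2$, and suppose that a polynomial $P$ vanishes on the progression but not on $W\times k$. We may take its coefficients in any field containing the coordinates of these states. We may also assume that its leading coefficient $P_m$ in $x_i$ does not vanish on $W$. Then $P_m(\ab_{<i}(t))\neq0$ for arbitrarily large $t$ in the progression, and $m\ge1$.

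Under (A), put $k'=\Qb(a_1,\dots,a_{i-1})$ and take the coefficients of $P$ in $k'[a_i]$. The entries of $\ab_{<i}(t)$ lie in $k'$, while $a_i(t)\in k'[a_i]$ has degree $q_i^t$. For large $t$ as above, the term $P_m(\ab_{<i}(t))\,a_i(t)^m$ has larger degree in $a_i$ than all others, a contradiction.

Under (B), take $P$ over $\Z$. For $t$ as above, the root $a_i(t)$ is bounded by a fixed polynomial in $\ab_{<i}(t)$. Put $q'=\max(1,q_1,\dots,q_{i-1})<q_i$. Induction on $j<i$ gives $\log a_j(t)=O(t^jq'^{\,t})$. This contradicts $a_i(t)\ge2^{q_i^t}$.

$(b)$ The values of $\alpha$ along the progression are products of values of $\ell_i$, so they are nonzero. Since $u=(\sigma u-\beta)/\alpha$, regularity of $u$ at one term implies regularity at the preceding term. By density, $u$ is regular at all terms. Each step multiplies $x_i-u$ by a value of $\alpha$. So $x_i-u$ vanishes at all terms or at none.

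If it vanishes at all terms, the progression is not dense in $W\times k$. If $\alpha^m=\sigma g/g$, then $(x_i-u)^m/g$ is a nonconstant fixed function on $W\times k$, so the progression is not dense by Lemma~\ref{lem:dim}$(b)$.

Conversely, suppose that it is not dense. Its vanishing ideal in $k[W][x_i]$ generates a nonzero $\sigma$-stable ideal of $L[x_i]$, which is proper by density in $W$. Apply Lemma~\ref{lem:affine}$(a)$ to the monic generator. We obtain a solution $u$, and either $\alpha$ is torsion or the generator is a power of $x_i-u$. In the latter case, $x_i-u$ vanishes at the terms lying over a nonempty open subset of $W$, and hence at all terms.
\end{proof}

Algorithm~\ref{alg:main} uses two subroutines.
\begin{itemize}
\item \textsf{Component}$(F,\ab,d)$ returns a triple $(t_0,N,W)$ as in Lemma~\ref{lem:dim}$(c)$.
\item \textsf{Tower}$(L,\sigma)$ returns $M$ and $K$ as in Proposition~\ref{prop:cover}. For $d=\dim W$, it enumerates integers $M$, endomorphisms $\tau$ of $K=k(y_1,\dots,y_d)$ with $\tau y_j\in k(y_1,\dots,y_{j-1})[y_j]$, and images in $K$ of the generators of $L$. It stops when these images define an embedding under which $\tau$ extends $\sigma^M$. The fixed field of $\tau$ is then $k$, by Lemma~\ref{lem:periodic}.
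\end{itemize}

\begin{algorithm}[ht]
\caption{\textsf{InvariantIdeal}}\label{alg:main}
\begin{algorithmic}[1]
\Require A triangular map $F$ over $\Qb$ and $\ab\in k^n$, satisfying (A) or (B).
\Ensure Generators of $I_{\mL(\ab,1,F)}$.
\State $d\gets0$;
\For{$i=1,\dots,n$}
 \If{$q_i\ge2$} $d\gets d+1$;
 \ElsIf{$q_i=1$}
  \State $(t_0,N,W)\gets\textsf{Component}((f_1,\dots,f_{i-1}),\ab_{<i},d)$;
  \State $(M,K)\gets\textsf{Tower}(k(W),\sigma)$;\quad $N\gets NM$;\quad $\sigma\gets\sigma^M$;
  \State $\alpha x_i+\beta\gets$ the $i$th coordinate of $F^N$ on $W\times k$;
  \If{$\sigma u=\alpha u+\beta$ has no solution $u\in K$} $d\gets d+1$;
  \ElsIf{$\alpha$ is not torsion in $K$ \textbf{and} $u(\ab_{<i}(t_0))\ne a_i(t_0)$} $d\gets d+1$;
  \EndIf
 \EndIf
\EndFor
\State $(t_0,N,W)\gets\textsf{Component}(F,\ab,d)$;
\State \Return the ideal of \eqref{eq:closure};
\end{algorithmic}
\end{algorithm}

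\begin{theorem}\label{thm:given}
On input a triangular map $F$ and initial values $\ab$ sat\-is\-fy\-ing \textup{(A)} or \textup{(B)}, Algorithm~\ref{alg:main} terminates and outputs generators of $I_{\mL(\ab,1,F)}$.
\end{theorem}
\begin{proof}
We show that $d=d_i$ after round $i$. Given $d=d_{i-1}$, both subroutines terminate, by Lemma~\ref{lem:dim} and Proposition~\ref{prop:cover}. Problem $(S)$ decides whether $u$ exists, and problem $(M)$ decides whether $\alpha$ is torsion. By Lemma~\ref{lem:affine}$(b)$, the answers in $K$ are the same as in $k(W)$.

If $\alpha$ is not torsion, there is at most one solution in $K$, so $u$ lies in $k(W)$. We can find an expression for it as a quotient of polynomials by enumeration. By the proof of Proposition~\ref{prop:step}$(b)$, the comparison of $u$ with $x_i$ may be made at any term of the progression, so we use one where the denominator is nonzero. Proposition~\ref{prop:step} now gives $d=d_i$. The last two lines are correct by Lemma~\ref{lem:dim}$(c)$.
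\end{proof}

\begin{remark}
The first condition in (A) is a promise, which the algorithm does not test. It is automatic when the $\ell_i$ with $q_i\ge1$ are constant. To drop it, one would have to decide whether a given polynomial $g$ ever vanishes on the run: append the assignment $z:=z\,g(\xb)$ with initial value $1$, and ask whether the closure of the new run has a point with $z=0$ that is a limit of its tails. For general polynomial maps, this zero problem is listed as open in \cite{Pos}.
\end{remark}

\begin{example}
Let $F=(x_1+1,\ x_1x_2,\ (x_1+r)x_3)$ and $\ab=(1,1,1)$, with $r\ge1$ an integer. The multiplier $x_1$ is not torsion in $k(x_1)$, since every $\sigma g/g$ has degree zero. Hence $d_2=2$, and $I_\mL$ is generated by the irreducible invariant
\[
r!\,x_3-x_1(x_1+1)\cdots(x_1+r-1)\,x_2 .
\]
So no bound on the degree of the generators can depend only on $n$ and $\deg F$.
\end{example}

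\subsection{Loops with symbolic initial values}

When all initial values are symbolic, no promise is needed.

\begin{theorem}\label{thm:symbolic}
There is an algorithm that, given any triangular map $F$ and any polynomial $h$ over $\Q$, computes $I_{\mL(\ab,h,F)}$ for symbolic $\ab$.
\end{theorem}
\begin{proof}
Let $Y_t$ be the closure of $F^t(\C^n)$. These irreducible varieties decrease, and they stay constant once two consecutive ones agree. So $Y_t=Y_n$ for $t\ge n$. A polynomial over $\Q$ vanishes at $\ab(t)$ if and only if it vanishes on $Y_t$. Hence, if it is nonzero at $\ab(n)$, it is nonzero at $\ab(t)$ for every $t\ge0$.

If $h(\ab(n))=0$, the loop has at most $n+1$ states, and we compute their ideal. Otherwise the guard never fails. In this case, regard each $f_i$ as a polynomial in $x_i$, and delete the terms whose coefficients vanish on $Y_n$. The resulting triangular map $\widetilde F$ agrees with $F$ at $\ab(t)$ for $t\ge n$.

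Suppose that $\widetilde f_i$ involves $x_i$. Its leading coefficient is nonzero at every $\ab(t)$. Therefore $a_i(n)$ is a composition of nonconstant polynomials over $\Q(a_1,\dots,a_{i-1})$, evaluated at $a_i$. It is transcendental over this field, which contains $a_1(n),\dots,a_{i-1}(n)$. Thus $(\widetilde F,\ab(n))$ satisfies (A). We intersect the output of Algorithm~\ref{alg:main} with the ideal of $\{\ab(t)\mid t<n\}$.
\end{proof}

\begin{example}[Squares]
The following loop is treated in bounded degree in \cite{BMP}:
\[
(x_1,x_2,x_3):=(2x_1+x_2^2+x_3,\ \ 2x_2-x_2^2+2x_3,\ \ 1-x_3).
\]
It is triangular for the order $x_3,x_2,x_1$. Take symbolic initial values and $N=2$. The variable $x_3$ is constant along the progression, and the nonlinear variable $x_2$ raises the dimension to one. For $x_1$ we find $\alpha=4$ and $u=-x_2-x_3-1$, which differs from $x_1$ initially. If $\sigma g=4^mg$ in $k(x_2)$, then $g$ is constant by comparing degrees of rational maps, so $4$ is not torsion. The dimension is therefore two, and
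\[
I_\mL=\big\langle (x_3-a_3)(x_3+a_3-1)\big\rangle .
\]
\end{example}

\subsection{Generalization to branching loops}

In this subsection, $\ab$ is symbolic and $K=\Q(\ab)$. The maps $F_1,\dots,F_m$ are triangular over $\Q$, with all $q_i\ge1$. For a word $w$ in $\{1,\dots,m\}$, the corresponding composition $F_w$ is again of this kind. It is dominant, so $\sigma_w:g\mapsto g\circ F_w$ is an endomorphism of $K$. In particular, a nonzero guard never fails. Let $C_w$ be the fixed field of $\sigma_w$, and let $C=C_1\cap\dots\cap C_m$ be the field of conserved rational functions.

All states lie in $K^n$, so we regard $I_\mL$ as an ideal of $K[\xb]$. The next lemma adapts a standard construction of rational invariants \cite{MQB,HK} to non-invertible maps. Part $(b)$ is due to Binder \cite{Bin}.

\begin{lemma}\label{lem:fields}
\begin{itemize}
\item[$(a)$] The ideal $I_\mL$ of $\mL(\ab,1,(F_1,\dots,F_m))$ is generated by $\{G\in C[\xb]\mid G(\ab)=0\}$. The coefficients of its reduced Gr\"obner basis generate $C$.
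\item[$(b)$] The intersection of finitely many given subfields $E_j$ that are algebraically closed in $K$ is computable.
\end{itemize}
\end{lemma}
\begin{proof}
Let $J\subset K[\xb]$ be an ideal vanishing at $\ab$, and let $g=P(\ab)/Q(\ab)$ with $P,Q\in\Q[\xb]$. If $P-gQ\in J$, then the normal form of $P$ is $g$ times the nonzero normal form of $Q$. So $g$ lies in the field generated by the coefficients of the reduced Gr\"obner basis of $J$. We use this observation in both parts.

$(a)$ Apply $\sigma_l$ to the coefficients of $I_\mL$. In each bounded degree, the image spans the space of polynomials vanishing at the states $F_w(F_l(\ab))$. This space contains the corresponding part of $I_\mL$ and has the same dimension, so the two are equal. Hence $\sigma_l$ fixes the reduced Gr\"obner basis, which therefore lies in $C[\xb]$. Conversely, $G\in C[\xb]$ satisfies $G(F_w(\ab))=\sigma_w(G(\ab))$. The observation gives the second claim.

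$(b)$ Start with $J=\langle\xb-\ab\rangle$, and repeatedly replace $J$ by the ideal generated by $J\cap E_j[\xb]$, cycling through $j$. The extensions $K/E_j$ are regular, so these ideals are prime. They decrease, so they stabilize. The final ideal is defined over every $E_j$, and contains $P-gQ$ for each $g=P(\ab)/Q(\ab)\in\bigcap E_j$. The coefficients of its reduced Gr\"obner basis thus generate $\bigcap E_j$.
\end{proof}

By Theorem~\ref{thm:symbolic} and Lemma~\ref{lem:fields}$(a)$, each $C_w$ is computable. We pass from single words to the whole loop by a Burnside-type argument, as is done for matrix groups in \cite{DJK}.

\begin{proposition}\label{prop:burnside}
For words $v,w$, let $E_{v,w}$ be the algebraic closure of $\sigma_v(C_w)$ in $K$. Then $E=\bigcap_{v,w}E_{v,w}$ is the algebraic closure of $C$ in $K$.
\end{proposition}
\begin{proof}
The field $E$ contains $C$ and is algebraically closed in $K$. We must show that it is algebraic over $C$.

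We first prove that $\sigma_lE\subset E$. Let $E'$ be the intersection of the algebraic closures in $K$ of all fields $\sigma_l\sigma_v(C_w)$. It contains both $E$ and $\sigma_lE$. Extend $\sigma_l$ to an automorphism of $\overline K$, and let $u\in E'$. Then $\sigma_l^{-1}u$ is algebraic over each $\sigma_v(C_w)$, and so are the coefficients of its minimal polynomial over $K$. These coefficients lie in $E$, so $u$ is algebraic over $\sigma_lE$. Thus $E'$ and $E$ have the same transcendence degree, and $E'=E$.

For the empty word $v$, the field $E_{v,w}$ is a finite extension of $C_w$, on which $\sigma_w$ has finite order. Consequently the $\sigma_w$ restrict to a group $\Gamma$ of automorphisms of $E$, generated by finitely many elements of finite order.

We show that $\Gamma$ is abelian. For $u\in K^*$, let $\lt(u)=c\,\ab^{\nu}$, with $c\in\Q^*$ and $\nu\in\Z^n$, be the quotient of the leading terms of its numerator and denominator. Here we use the lexicographic order with $a_n>\dots>a_1$. The map $\sigma_w$ acts on leading exponents through a triangular matrix with positive diagonal. This action is strictly increasing, so $\lt(\sigma_wu)=\lt(\sigma_w\lt(u))$. A periodic point of an increasing map is fixed. Hence, for $u\in E^*$,
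\[
\lt(\sigma_wu)=\chi_w(u)\lt(u),
\]
where $\chi_w(u)\in\Q^*$ depends only on $w$ and the leading exponent of $u$. So $\sigma_w\mapsto\chi_w$ is a homomorphism from $\Gamma$ to an abelian group. Suppose that $\chi_w=1$ and that $u'=\sigma_wu-u\ne0$ for some $u\in E$. If $\sigma_w$ has order $N$ on $E$, the elements $\sigma_w^ju'$ for $0\le j<N$ have the same leading term and sum to zero. This is absurd, so the homomorphism is injective.

It follows that $\Gamma$ is finite, and $E$ is finite over $E^\Gamma=C$.
\end{proof}

\begin{theorem}\label{thm:branch}
Let $F_1,\dots,F_m$ be triangular maps over $\Q$ with all $q_i\ge1$, and let $h\in\Q[\xb]$. From these data one can compute generators of $C$, and of the invariant ideal of $\mL(\ab,h,(F_1,\dots,F_m))$ for symbolic $\ab$.
\end{theorem}
\begin{proof}
For $s=1,2,\dots$, compute the intersection $E_s$ of the fields $E_{v,w}$ with $|v|,|w|\le s$, by Lemma~\ref{lem:fields}$(b)$. These fields decrease and are algebraically closed in $K$, so $E_s=E$ for large $s$. Also enumerate $K$, and let $D_s$ be generated by those of the first $s$ elements that are fixed by $\sigma_1,\dots,\sigma_m$. Then $D_s\subset C\subset E_s$.

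Stop when $D_s$ and $E_s$ have equal transcendence degree. This happens by Proposition~\ref{prop:burnside}, and then $E_s=E$. The $\sigma_l$ act linearly on the finite-dimensional $D_s$-vector space $E$, and $C$ is their common fixed space. If $h\ne0$, Lemma~\ref{lem:fields}$(a)$ gives the invariant ideal by elimination. If $h=0$, the ideal is $\langle\xb-\ab\rangle$.
\end{proof}

Finally, we show that assignments with $q_i=0$ must be excluded. The proof is the reduction of \cite{HOPW}, put in triangular form.

\begin{proposition}\label{prop:reset}
No algorithm computes $I_\mL$ for all unguarded branching loops with symbolic initial values and triangular branches over $\Q$.
\end{proposition}
\begin{proof}
It is undecidable whether a Petri net with resets has finitely many reachable markings \cite{DFS}. Use a variable $x_i$ for each place, followed by two variables $z$ and $s$. A transition needs $b_i$ tokens in place $i$, and either adds a constant to $x_i$ or sets it to a constant. Its branch performs these updates, keeps $s$, and multiplies $z$ by $\prod_i\prod_{0\le j<b_i}(x_i-j)$. One further branch loads the initial marking and sets $(z,s):=(1,0)$.

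At every state, $s$ equals $0$ or its symbolic initial value. So the closure of the states with $s=0$ is the slice $s=0$ of the variety of $I_\mL$. Among these states, those with $z\ne0$ project exactly onto the reachable markings. Their closure is the union of the components of the slice that are not contained in $\{z=0\}$. From $I_\mL$, we could therefore decide whether this projection is finite.
\end{proof}

\section{Conclusion}

For symbolic initial values, we have shown that the invariants of all degrees are computable for single-path triangular loops, and for branching triangular loops in which every assignment involves its own variable. A nonlinear variable with a symbolic initial value never creates a relation by itself. The relations created by the other variables are found by solving first-order equations over towers that may contain nonlinear steps.

Several questions remain. Our algorithms use exhaustive search, and a constructive version of Proposition~\ref{prop:cover} would be the first step towards an implementation. Allowing arbitrary numerical initial values for nonlinear variables would require deciding when such a variable is algebraic over the preceding ones. Loops in which several variables depend nonlinearly on one another, such as the trace maps among the benchmarks of \cite{BMP}, are not covered.

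\end{document}
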